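# A short proof of Kis's convex hull theorem for variable-intensity activities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kis (2005) described by linear inequalities the convex hull of the feasible intensity assignments to an activity whose permitted starting period is selected by binary variables. In his model the maximum intensity is the same in every period, and each permitted start leaves enough time to finish. We prove this theorem, under the same assumptions, by choosing a nearest point and moving work from one period to another. No flow theory, duality or polymatroid theory is used. The argument also gives his description for two activities joined by a precedence constraint, and a dimension count recovers his minimality theorem for such a pair.

**Keywords:** Project scheduling – Polyhedral combinatorics – Convex hull – Exchange argument

## 1. Introduction

In project scheduling with *variable-intensity activities*, the planner decides what fraction of each activity is carried out in each time period. These fractions sum to one, and none may exceed the maximum intensity of the activity. A precedence constraint can be modeled by a monotone binary vector, called a *mask*, which reserves the periods up to some point for the predecessor and the later ones for the successor. Each of the two activities then gives rise to a polytope of the same form $K$, and the pair gives rise to a polytope $K^{ij}$.

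Several authors have studied such polytopes. Kis [4] introduces the $(S_1,S_2)$ inequalities and proves that, together with the basic constraints, they describe $K$. His proof analyzes the minimum cuts of an auxiliary network. He then derives a minimal representation of $K^{ij}$ and uses the inequalities in a branch-and-cut algorithm. Atamtürk and Zhang [1] study lifted cover inequalities for a related flow set whose arcs are partially ordered. Vielma [8] treats unions of polyhedra with binary selection variables through their Cayley embedding, and $K$ is such an embedding up to an affine change of variables. Finally, Kis and Horváth [5] characterize the facets of Cayley embeddings that admit a network representation.

In this paper we give a direct proof of the description of $K$, which is Theorem 1 of [4]. The results are Kis's, and our contribution is the proofs. The exchange step is adapted from polymatroid theory, where Fujishige [3] showed that the lower level sets of a minimum-norm base are tight. No theorem from these sources is assumed.

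Section 2 defines $K$ and reads the inequalities as bounds on the work done in a set of periods. Section 3.1 proves the theorem from this reading alone. Sections 3.2 and 3.3 extend it to $K^{ij}$ and are not needed for the main proof. Section 4 compares the argument with the alternatives.

## 2. The polytope and its inequalities

### 2.1. Feasible intensity assignments

Write $[n]=\{1,\dots,n\}$ and $x(U)=\sum_{t\in U}x_t$. Fix integers $1\le m<n$ and a real number $0<a\le 1$ with $(n-m)a\ge 1$. For $z\in\mathbb R^m$ we put $z_t=0$ whenever $t>m$. The basic constraints on $(x,z)\in\mathbb R^n\times\mathbb R^m$ are

$$x([n])=1, \tag{1a}$$

$$0\le x_t\le a(1-z_t),\qquad t\in[n], \tag{1b}$$

$$z_1\ge z_2\ge\dots\ge z_m\ge 0. \tag{1c}$$

A *mask* is a non-increasing vector in $\{0,1\}^m$. Period $t$ is *open* under the mask $z$ if $z_t=0$, so the open periods form a final segment of $[n]$. A *schedule* is a solution of (1) in which $z$ is a mask, and $K$ is the convex hull of all schedules. As there are finitely many masks, $K$ is a polytope.

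Every mask belongs to some schedule, since the work can be spread evenly over the last $n-m$ periods. Moreover, (1b) implies $z_1\le1$. Hence in any solution of (1) the vector $z$ is a convex combination of the $m+1$ masks, with weights $1-z_1,\ z_1-z_2,\ \dots,\ z_m$.

### 2.2. Valid inequalities for $K$

Let $p=\lceil 1/a\rceil$ and $\rho=1-(p-1)a$. For each $S\subseteq[n]$ with $|S|=p$ and $k=\min S\le m$, consider the inequality

$$\rho z_k+a\sum_{t\in S\setminus\{k\}}z_t\ \le\sum_{t>k,\ t\notin S}x_t. \tag{2}$$

This is the $(S_1,S_2)$ inequality of [4] with $S_1=S\cap[m]$ and $S_2=S\setminus[m]$. Let $P$ be the set of real solutions of (1) and (2). These constraints are exactly the system (3a)–(3g) of [4].

To interpret (2), we ask how much work fits into a set of periods $U=\{u_1>u_2>\cdots\}$. Filling $U$ from its last period backwards uses the amounts

$$w_1=\dots=w_{p-1}=a,\qquad w_p=\rho,\qquad w_h=0\quad(h>p).$$

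Define the affine function

$$g_U(z)=\sum_{h=1}^{|U|}w_h\,(1-z_{u_h}).$$

If a mask $z$ leaves $q$ periods of $U$ open, then these are $u_1,\dots,u_q$. Therefore

$$g_U(z)=w_1+\dots+w_q=\min\{1,qa\}. \tag{3}$$

**Lemma 1.** *A solution $(x,z)$ of (1) belongs to $P$ if and only if*

$$x(U)\le g_U(z)\qquad\text{for all }U\subseteq[n]. \tag{4}$$

*Proof.* Subtracting each side of (2) from $1=\rho+(p-1)a=x([n])$ gives the equivalent inequality

$$x([k]\cup S)\le g_S(z). \tag{5}$$

Since $g_U$ depends only on the last $p$ elements of $U$, this is (4) for $U=[k]\cup S$. Thus (4) implies (2).

Conversely, let $(x,z)\in P$. Then (5) holds for every $p$-element set $S$, because its right-hand side is $1$ when $k=\min S>m$. If $|U|\ge p$, let $S$ consist of the last $p$ elements of $U$. Then $U\subseteq[k]\cup S$, so $x(U)\le g_S(z)=g_U(z)$. If $|U|<p$, then (4) is the sum of the upper bounds (1b) over $U$. □

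## 3. Linear representations for $K$ and $K^{ij}$

### 3.1. A linear representation of $K$

**Theorem 1** (Kis [4]). *For all integers $1\le m<n$ and all real $0<a\le1$ with $(n-m)a\ge1$, we have $K=P$.*

*Proof.* By (3), every schedule satisfies (4). Hence $K\subseteq P$.

Let $(x,z)\in P$. Since $z$ is a convex combination of masks, $K$ contains a point of the form $(y,z)$. Choose one that minimizes the Euclidean norm of $e=x-y$, and let $U$ be the set of periods $t$ at which $e_t$ is largest. Write $(y,z)$ as a convex combination of schedules with positive weights.

We claim that each of these schedules $(\hat y,\hat z)$ satisfies $\hat y(U)=g_U(\hat z)$. Otherwise (3) gives $\hat y(U)<\min\{1,qa\}$, where $q$ is the number of periods of $U$ open under $\hat z$. So some $s\notin U$ has $\hat y_s>0$, and some open $t\in U$ has $\hat y_t<a$. Move a little work from $s$ to $t$ in this schedule. The convex combination stays in $K$, its $z$-part is unchanged, and an amount $\varepsilon>0$ passes from $y_s$ to $y_t$. As $e_t>e_s$, for small $\varepsilon$ this decreases $\|e\|^2$ by $2\varepsilon(e_t-e_s-\varepsilon)>0$, contrary to the choice of $y$.

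Since $g_U$ is affine, the claim and Lemma 1 give
$$y(U)=g_U(z)\ge x(U).$$
Thus $e(U)\le0$, so the largest entry of $e$ is at most $0$. The entries of $e$ sum to $0$, hence $e=0$ and $(x,z)\in K$. □

### 3.2. A linear representation of $K^{ij}$

Let activity $i$ precede activity $j$. For $h\in\{i,j\}$, activity $h$ has time window $\{r^h,\dots,d^h\}$, maximum intensity $0<a^h\le1$ and minimum duration $p^h=\lceil1/a^h\rceil$. Put $b=r^i+p^i$. As in [4], we assume throughout that

$$b\le r^j\le d^i\le d^j-p^j. \tag{6}$$

A mask of the pair is a non-increasing binary vector $\zeta=(\zeta_b,\dots,\zeta_{d^i})$, extended by $\zeta_t=1$ for $t<b$ and $\zeta_t=0$ for $t>d^i$. A schedule of the pair is a triple $(x^i,x^j,\zeta)$ in which $\zeta$ is a mask, each $x^h$ is indexed by its time window and sums to $1$, and

$$0\le x^i_t\le a^i\zeta_t,\qquad 0\le x^j_t\le a^j(1-\zeta_t).$$

The polytope $K^{ij}$ is the convex hull of these schedules.

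The following substitutions turn the constraints on each activity into an instance of (1). By (6), both instances meet the assumptions of Theorem 1.

| Activity | $a$ | $n$ | $m$ | $x_t$ | $z_t$ |
|---|---|---|---|---|---|
| $i$ | $a^i$ | $d^i-r^i+1$ | $d^i-b+1$ | $x^i_{d^i+1-t}$ | $1-\zeta_{d^i+1-t}$ |
| $j$ | $a^j$ | $d^j-r^j+1$ | $d^i-r^j+1$ | $x^j_{r^j-1+t}$ | $\zeta_{r^j-1+t}$ |

Denote the two resulting copies of $K$ by $K^{i*}$ and $K^{*j}$.

**Corollary 1** (Kis [4]). *Under (6), the two copies of the system (1)–(2) together describe $K^{ij}$.*

*Proof.* Both copies are valid by Theorem 1. Let $(x^i,x^j,\zeta)$ satisfy them. Then $\zeta$ is a convex combination of masks, each of which belongs to a schedule of the pair. So we can choose $(y^i,y^j,\zeta)\in K^{ij}$ minimizing $\|x^i-y^i\|^2+\|x^j-y^j\|^2$. Write this point as a convex combination of schedules of the pair. Moving work within one activity changes neither the mask nor the other activity. The argument of Theorem 1 therefore applies to each activity in turn, and gives $y^i=x^i$ and $y^j=x^j$. □

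### 3.3. A minimal linear representation of $K^{ij}$

We use the standard fact that a minimal representation of a polytope consists of independent equations for its affine hull and one inequality for each facet (Schrijver [6, Chapter 8]).

The facets can be recognized by the usual dimension count for Cayley embeddings. A nonempty face $F$ of $K$ or $K^{ij}$ is the convex hull of the schedules it contains. Let $\mu(F)$ be the number of masks occurring in these schedules. Let $L(F)$ be the linear span of the differences between the intensity vectors of two schedules in $F$ with the same mask. The masks are affinely independent, so choosing one schedule for each occurring mask shows that

$$\dim F=\mu(F)-1+\dim L(F). \tag{7}$$

In $K$, the zero mask opens all periods. Since $0<1/n<a$, its schedules alone generate the whole space $H=\{v\in\mathbb R^n: v([n])=0\}$. Thus $L(K)=H$.

Each inequality of the chain $1\ge z_1\ge\dots\ge z_m\ge0$ is strict for exactly one mask, a different one for each inequality. Hence a facet of $K$ that omits a mask is defined by one of them. By (7), the inequalities (1c) do define facets, because their faces contain all schedules with the zero mask. The inequality $z_1\le1$ does not, because its face omits a mask and also has $x_1=0$. All other facets $G$ of $K$ contain every mask, and for them $L(G)$ has codimension one in $H$.

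**Theorem 2** (Kis [4]). *Assume (6). Take minimal representations of $K^{i*}$ and $K^{*j}$ from their systems (1)–(2), and form their union, listing common inequalities once. Delete $\zeta_{d^i}\ge0$, and if $b=r^j$ also delete $\zeta_b\le1$. The result is a minimal linear representation of $K^{ij}$.*

*Proof.* The union describes $K^{ij}$ by Corollary 1. Let $H^i$ and $H^j$ be the two copies of $H$. The mask $\mathbf 1$ opens all periods of $i$, and the mask $\mathbf 0$ opens all periods of $j$. Hence $L(K^{ij})=H^i\times H^j$, and by (7) the two equations define the affine hull. It remains to see which inequalities define facets, and that these facets are distinct.

Let $G$ be a facet of $K^{*j}$ containing every mask. Once the mask is fixed, the two activities are scheduled independently. So the inequality of $G$ defines a face $F$ of $K^{ij}$ that contains every mask and has $L(F)=H^i\times L(G)$. By (7), $F$ is a facet. The same holds with the activities interchanged. These facets are distinct, since $L(F)$ identifies the activity and $F$ projects onto $G$.

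The remaining inequalities form the chain $1\ge\zeta_b\ge\dots\ge\zeta_{d^i}\ge0$. Each defines a face containing all schedules except those with one mask, a different mask for each inequality. By (7), this face is a facet if some remaining mask opens all periods of $i$ and some remaining mask opens all periods of $j$. Otherwise $x^i_{d^i}$ or $x^j_{r^j}$ vanishes on the face, and it is not a facet.

Only $\mathbf 1$ opens all periods of $i$, and this is the mask omitted by the face $\zeta_{d^i}=0$. The mask $\mathbf 0$, omitted by the face $\zeta_b=1$, is the only one to open all periods of $j$ precisely when $b=r^j$. So the deleted inequalities are exactly those that do not define facets. □

## 4. Comparison of alternative proofs

The proof of Theorem 1 in [4] first establishes a decomposition criterion for membership in $K$ and encodes it in a network. It then applies the max-flow min-cut theorem, brings a minimum cut into a form with four structural properties, and computes the capacity of that cut to obtain a violated inequality. A further lemma matches two convex decompositions in order to pass to $K^{ij}$. In the present proof, the set $U$ of largest entries of $x-y$ takes the place of the cut. Nothing has to be proved about its structure, because (3) and (4) hold for every set $U$.

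A second possible route is through polymatroids (Edmonds [2], Schrijver [7, Chapter 44]). For a fixed mask, (3) is a submodular function of $U$, and the feasible intensity vectors form its base polytope. The theorem that a sum of base polytopes is the base polytope of the summed functions would then give the sufficiency of (4). That theorem carries the difficulty, and its usual proof optimizes an arbitrary linear function by the greedy algorithm. The nearest-point argument needs only one level set and one transfer of work. Its only outside ingredient is that a continuous function attains its minimum on a nonempty compact set.

## 5. Conclusions

We have reproved Kis's descriptions of $K$ and $K^{ij}$ under his original assumptions. The $(S_1,S_2)$ inequalities, together with the basic constraints, say that no set of periods receives more work than the masks allow on average. A nearest point of $K$ with the same $z$ attains this bound on the periods where it falls furthest short of $x$, so it cannot fall short at all.
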